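# The Calibration Horizon of Repeated Sampling Schemes for Inertial Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial sensors are calibrated from several static records whose error parameters change between records, and the fitted model is then used on missions that may outlast every record. We determine how far such a calibration can reach. Consider $K$ Gaussian records of length $T$, each with at least $\sqrt K$ samples. Each record is a nondegenerate white noise plus at most $m$ Gauss-Markov processes. Amplitudes are bounded and may vanish, correlation times are unrestricted, and the law of the parameters across records is unspecified. For every $m\ge1$ and $H\ge T$, the minimax relative error for the mean Allan variance at averaging time $H/2$ is $e^{-u}$, up to constants and powers of $1+u$, where $u=\pi^{-1}\arcsin(T/H)\log K$. Consistent estimation is therefore possible if and only if $H=o(T\log K)$. A single convex fit to the averaged sample covariance attains this rate for the variances of all linear navigation errors of duration $H$ that are insensitive to a constant bias. If the records share their parameters and $m$ is finite, the Allan variance can instead be estimated up to a horizon polynomial in $K$. The cause of this gap is general. In Gaussian composite models with a known white noise and free bounded amplitudes, linear functionals are as hard to estimate with one random component per record as with arbitrarily many, and averaging second moments is minimax. Both statements hold up to a factor $\log^2K$, which cannot be reduced in general.

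**Index Terms:** Inertial Sensor Calibration, Allan Variance, Near-Stationarity, Minimax Estimation, Extrapolation, Navigation.

## I. Introduction

A navigation filter needs a stochastic model of its inertial sensors, both to weight their readings and to report its own uncertainty. This model is usually a sum of a white noise, a random walk and a few Gauss-Markov processes (continuous-time first-order autoregressions). It is fitted to a static record through the Allan variance [1] or the Generalized Method of Wavelet Moments [2].

When the static experiment is repeated, the fitted parameters change. Radi et al. [3] and Bakalli et al. [4] describe this through a *near-stationary* framework, in which each replicate draws its parameters from an unspecified *internal sensor model* $G$. The estimator recommended in [4] averages the wavelet variances of the replicates and then fits one model of the original structure. In their case study this gives more reliable navigation uncertainty than fitting a single replicate. Uncertain parameters have also been handled by conservative bounds [5], [6].

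The theory in [4] concerns a fixed set of scales, all contained in the records. However, one reason for fitting a parametric model is to use it at longer time scales, and one reason for repeating an experiment is that short runs are easier to obtain than long ones. This raises two questions. Can any procedure extract more from the replicates than their averaged second moments provide? How far beyond the record length can $K$ replicates determine the error behaviour of the sensor?

This work answers both for Gaussian signals with bounded amplitudes that are allowed to vanish.

- **Averaging is nearly optimal (Theorem 1).** For linear functionals in any composite model with known white noise, averaging second moments is minimax up to a factor $\log^2K$. Knowing that each replicate contains only one additional component helps by at most this factor.
- **The horizon is $T\log K$ (Theorem 2).** For Gauss-Markov components with unrestricted correlation times and at least $\sqrt K$ samples per record, we obtain matching non-asymptotic bounds at every horizon $H\ge T$. For fixed $H/T$, the relative error is $K^{-\arcsin(T/H)/\pi+o(1)}$, whatever the number of components.
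- **Parameter variation causes this limit (Proposition 1).** With identical replicates and finitely many components, the horizon for the Allan variance is at least polynomial in $K$.

Random-coefficient autoregressions have been studied since [7], [8], including estimation of the coefficient distribution from long series [9] and of its moments from short ones [10]. The closest analytic result is due to Brown and Grabovsky [11]. They show that completely monotone functions which agree to relative accuracy $\varepsilon$ in $L^2(0,1)$ differ, in the worst case, by $\varepsilon^{\gamma+o(1)}$ at a fixed point $r\ge1$, where $\gamma=(2/\pi)\arcsin(1/r)$. This exponent is theirs, and the map $\arccos(1/z)$ used in Lemma 4 appears in their analysis. Their theorem is deterministic and concerns arbitrary mixtures. It gives no statistical limit for replicates of finite order, whose joint law contains much more than their mean covariance. Lemma 1 supplies this link. The threshold and the navigation guarantee also require bounds that are uniform in $r$ and over navigation errors, which Lemmas 3 and 4 provide.

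Moduli of continuity describe the risk of linear functionals in many problems [12], [13]. For mixtures, Polyanskiy and Wu [14] use a modulus based on the whole mixture law, whereas the one in Theorem 1 involves covariances only. Our proof uses Chebyshev moment matching and a reweighting device from Wu and Yang [15]. The logarithmic horizon has an analogue in the prediction of unseen species [16].

Sec. II treats general composite models. Sec. III determines the calibration horizon, Sec. IV translates it to navigation, and Sec. V concludes.

## II. Multi-Signal Estimation in Composite Models

### A. Near-Stationary Framework

Throughout, $K\ge3$ and $L:=\lceil\log_2K\rceil$. The letters $c,C$ denote positive absolute constants that may change between lines. For symmetric matrices, $\langle A,B\rangle:=\operatorname{tr}(AB)$, with norm $\|\cdot\|_F$. For a signed measure $\xi$, $\|\xi\|$ is the mass of $|\xi|$.

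Let $\Psi$ be a measurable set of shape parameters, such as correlation times or vibration frequencies. Each $\psi\in\Psi$ indexes, measurably, a positive semidefinite $N\times N$ matrix $\Gamma_\psi$ with $\|\Gamma_\psi\|_F\le1$. We write $\Gamma_\xi:=\int\Gamma_\psi\,\xi(d\psi)$.

**Assumption A (Composite Model):** *The parameters $\mu_1,\dots,\mu_K$ are independent with law $G$. Each is a positive measure on $\Psi$ of mass at most one, supported on at most $m$ points (unrestricted if $m=\infty$). Given the parameters, the replicates $Z_i$ are independent and $\mathcal N(0,\Sigma_i)$, with $\Sigma_i=I+\Gamma_{\mu_i}$.*

Thus an atom $q\delta_\psi$ is a component of amplitude $q$ and shape $\psi$. Let $\bar\mu:=\mathbb E[\mu_i]$. For a bounded measurable $h$, the target is $\theta(G):=\int h\,d\bar\mu$. An example is the mean variance that the components contribute at a scale that was not observed. Define

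$$\mathcal R_m:=\inf_{\hat\theta}\sup_G\mathbb E|\hat\theta-\theta(G)|,$$

$$\varpi(\varepsilon):=\sup\Big\{\int h\,d\xi:\ \|\xi\|\le1,\ \|\Gamma_\xi\|_F\le\varepsilon\Big\}.$$

Let $\mathcal R_{\rm id}$ be the same minimax risk when $m=\infty$ and $G$ is a point mass. This is the fully nonparametric model with identical replicates.

We use two standard facts. The first is the *two-point bound* [17, Ch. 2]. If the laws of the data under $G_+$ and $G_-$ are within total variation $1/2$, then, for any metric loss, every estimator has risk at least a quarter of the distance between the two targets under one of them. The second follows by conditioning on $\Sigma_i$:

$$\operatorname{Var}(Z_i^\top AZ_i)\le2\,\mathbb E\|\Sigma_i\|_{\rm op}^2\,\|A\|_F^2+\operatorname{Var}\langle A,\Sigma_i\rangle.\tag{1}$$

The averaged sample covariance is $\hat\Sigma:=K^{-1}\sum_iZ_iZ_i^\top$.

### B. Statistical Properties

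The first result shows that a random amplitude can hide all the information carried by moments of order higher than two.

**Lemma 1:** *Let $\|\xi\|\le1$, $\|\Gamma_\xi\|_F\le K^{-1/2}$ and $\alpha:=1/(40L^2)$. There are sensor models $G_\pm$ satisfying Assumption A with $m=1$ whose mean measures obey*

$$\bar\mu_+-\bar\mu_-=\alpha\xi,\qquad\|\bar\mu_+\|+\|\bar\mu_-\|\le5\alpha,$$

*and under which the laws of $(Z_1,\dots,Z_K)$ are within total variation $1/2$.*

*Proof:* Let $q_0,\dots,q_L$ be the extremal points of the Chebyshev polynomial $\mathsf T_L$, transported to $[1/(2L^2),1/2]$. Let $w_j$ be the values at zero of the Lagrange basis polynomials for these nodes. Then

$$\sum_jw_j=1,\qquad\sum_jw_jq_j^k=0\quad(1\le k\le L).\tag{2}$$

The $w_j$ alternate in sign, as do the values of the transported polynomial at the nodes. Since $L\ge2$,

$$\sum_j|w_j|=\mathsf T_L\Big(\frac{1+L^{-2}}{1-L^{-2}}\Big)=\cosh\Big(L\log\frac{L+1}{L-1}\Big)<5 .$$

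Define a signed measure on pairs $(q,\psi)$ by

$$\Pi:=\alpha\sum_j\frac{w_j}{q_j}\,\delta_{q_j}\otimes\xi .$$

It satisfies $\|\Pi\|\le10L^2\alpha=1/4$. Let $\Pi_\pm$ be its Jordan parts. Under $G_\pm$, take $\mu=q\delta_\psi$ according to $\Pi_\pm$, and take $\mu=0$ with the remaining probability. The claims on $\bar\mu_\pm$ follow from $\sum w_j=1$ and $\sum|w_j|<5$.

Let $P_0=\mathcal N(0,I)$, and let $\Lambda_A$ be the density of $\mathcal N(0,I+A)$ with respect to $P_0$. Suppose that $A\succeq0$ has eigenvalues $a_l$, with $\|A\|_F\le1$, and that $q\le1/2$. In an eigenbasis, the Hermite expansion in $L^2(P_0)$ reads

$$\Lambda_{qA}(x)=\prod_l\sum_{k\ge0}\frac{(qa_l/2)^k}{k!}\mathrm{He}_{2k}(x_l)=:\sum_{k\ge0}q^kU_k(A).$$

By orthogonality,

$$\|U_k(A)\|_2^2=\sum_{k_1+\dots+k_N=k}\ \prod_l4^{-k_l}\binom{2k_l}{k_l}a_l^{2k_l}\le\|A\|_F^{2k}.$$

Moreover $U_0=1$, and $U_1(A)=(x^\top Ax-\operatorname{tr}A)/2$ is linear in $A$, with norm $\|A\|_F/\sqrt2$ for every symmetric $A$.

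If $P_\pm$ is the law of one replicate under $G_\pm$, then

$$\frac{dP_+-dP_-}{dP_0}=\int(\Lambda_{q\Gamma_\psi}-1)\,d\Pi=\alpha\sum_{k\ge1}\Big(\sum_jw_jq_j^{k-1}\Big)\int U_k(\Gamma_\psi)\,\xi(d\psi).$$

The first term is $\alpha U_1(\Gamma_\xi)$, and the terms $2\le k\le L+1$ vanish by (2). The $L^2(P_0)$ norm is therefore at most $\alpha(K^{-1/2}+5\cdot2^{-L})\le4\alpha K^{-1/2}$. Since $P_-\ge\frac34P_0$, we obtain $\chi^2(P_+\|P_-)\le1/(2K)$. The $K$-fold products are then within total variation $\frac12(e^{1/2}-1)^{1/2}<1/2$. ∎

This lemma lets us compare every finite-order model with the nonparametric one.

**Theorem 1:** *Under Assumption A, write $\varpi_K:=\varpi(K^{-1/2})$. For every $1\le m\le\infty$,*

$$\frac{\varpi_K}{160L^2}\le\mathcal R_m\le3\varpi_K,\qquad\frac{\varpi_K}{4}\le\mathcal R_{\rm id}\le3\varpi_K .$$

*The upper bounds are attained by an estimator $\langle A,\hat\Sigma-I\rangle$, with a fixed matrix $A$ that does not depend on $m$.*

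*Proof:* The lower bound for $\mathcal R_m$ follows from Lemma 1 and the two-point bound, on taking the supremum over $\xi$.

For $\mathcal R_{\rm id}$, take the Jordan parts of $\xi$ as the two parameters. Their covariances satisfy $\Sigma_\pm\succeq I$, so the symmetrized Kullback-Leibler divergence of one replicate is

$$\tfrac12\operatorname{tr}(\Sigma_-^{-1}\Gamma_\xi\Sigma_+^{-1}\Gamma_\xi)\le1/(2K).$$

Pinsker's inequality and the two-point bound give the claim.

For the upper bound, set $\varepsilon=K^{-1/2}$ and, for symmetric $M$,

$$\varphi(M):=\sup\Big\{\int h\,d\xi:\ \|\xi\|\le1,\ \|\Gamma_\xi-M\|_F\le\varepsilon\Big\}.$$

This function is concave and finite near zero. It therefore has a supergradient $A$ at zero, so that $\varphi(M)\le\varpi_K+\langle A,M\rangle$ for all $M$. Take $\xi=\pm\delta_\psi$ and $M=\Gamma_\xi-\varepsilon A/\|A\|_F$, omitting the last term if $A=0$. This gives

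$$\sup_\psi|h(\psi)-\langle A,\Gamma_\psi\rangle|+\varepsilon\|A\|_F\le\varpi_K .$$

The first term bounds the bias of $\langle A,\hat\Sigma-I\rangle$. By (1), its standard deviation is at most $3\varepsilon\|A\|_F$. ∎

**Remark 1:** The factor $\log^2K$ cannot be reduced in general. Take $m=1$, $\Psi=\{1,2,3\}$, $\Gamma_1=\operatorname{diag}(1,0)$, $\Gamma_2=\operatorname{diag}(0,1)$, $\Gamma_3=I/2$ and $h=\mathbf 1_{\{3\}}$. The measure $\xi=\delta_3/2-\delta_1/4-\delta_2/4$ shows that $\varpi_K\ge1/2$.

On the other hand, define a polynomial $p$ by

$$q^2p(q)=q-\frac{1-\mathsf T_d(1-2q)}{2d^2}.$$

Its coefficients are at most $C^d$ in absolute value. If $q\Gamma_\psi=\operatorname{diag}(x_1,x_2)$, then $4x_1x_2\,p(2x_1)$ is within $d^{-2}$ of $qh(\psi)$. Each monomial $x_1^jx_2$ has the unbiased estimator $\mathrm{He}_{2j}(Z_{i1})\mathrm{He}_2(Z_{i2})/(2j-1)!!$, whose second moment is at most $C^{j+1}$. Averaging over replicates gives risk at most $d^{-2}+C^dK^{-1/2}$. Taking $d$ to be a small multiple of $\log K$ yields $\mathcal R_1\le C/\log^2K$.

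## III. Calibration Beyond the Record Length

### A. Sensor Model

We take the record length $T$ as the unit of time and write $r:=H/T\ge1$. The error signal $X$ of one run is centred and Gaussian, with spectrum

$$S(\omega)=\sigma^2+\int_{[0,\infty)}\frac{\mu(d\lambda)}{\omega^2+\lambda^2},\qquad\sigma^2>0,\quad\mu\ge0 .\tag{3}$$

An atom $q\delta_\lambda$ is a Gauss-Markov process with correlation time $1/\lambda$, or a random walk if $\lambda=0$. The variance of the change in the correlated part over one record is

$$v(\mu):=\int\rho(\lambda)\,\mu(d\lambda),\qquad\rho(\lambda):=\int_0^1e^{-\lambda s}ds,$$

and we always assume it finite.

The constant bias of a run is unknown. We therefore consider *contrasts of length $r$*, meaning nonzero real functions $a\in L^2[0,r]$ with $\int a=0$. The variance of $\int aX$ is

$$V_S(a)=\frac1{2\pi}\int|\hat a(\omega)|^2S(\omega)\,d\omega=\sigma^2\|a\|^2+\iint a(s)a(t)\,\kappa_\mu(|s-t|)\,ds\,dt,$$

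where $\hat a$ is the Fourier transform of $a$ and

$$\kappa_\mu(t):=-\frac12\int\!\!\int_0^te^{-\lambda s}\,ds\,\mu(d\lambda).$$

On $[0,1]$, this kernel decreases from $0$ to $-v(\mu)/2$.

The Allan contrast is $a_r:=\mathbf 1_{[0,r/2)}-\mathbf 1_{[r/2,r]}$. The Allan variance at averaging time $r/2$ is $2V_S(a_r)/r^2$, and the Haar wavelet variance is half of this. The autocorrelation of $a_r$ at lag $t$ equals $r-3t$ on $[0,r/2]$ and $t-r$ on $[r/2,r]$. Integrating it gives

$$V_S(a_r)=\sigma^2r+\int\!\!\int_0^rk_r(s)e^{-\lambda s}\,ds\,\mu(d\lambda),\tag{4}$$

where

$$k_r(s):=\tfrac12\{(r-s)^2-(r-2s)_+^2\}\ge0,\qquad\int_0^rk_r=r^3/12 .$$

**Assumption B (Parameter Space):** *For some $D\ge1$, let $\Theta_m$ be the set of spectra (3) with $\sigma^2\in[1,D]$, $v(\mu)\le D$, and $\mu$ supported on at most $m$ points (unrestricted if $m=\infty$). The spectra $S_1,\dots,S_K$ are independent draws from an arbitrary law $G$ on $\Theta_m$. Given the spectra, the runs are independent.*

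**Assumption C (Sampling):** *For each run we observe the averages of $X$ over $n\ge\sqrt K$ equal cells of $[0,1]$, with their overall mean removed.*

Let $\mathcal C_n$ be the space of functions on $[0,1]$ that have zero integral and are constant on each cell. Its dimension is $N=n-1$. In an orthonormal basis of $\mathcal C_n$, replicate $i$ is a Gaussian vector $Z_i$ with covariance $\Sigma_i=\sigma_i^2I+\Gamma_{\mu_i}$. Here $\Gamma_\mu\succeq0$ is the compression to $\mathcal C_n$ of the integral operator with kernel $\kappa_\mu(|s-t|)$. Since this kernel takes values in $[-v(\mu)/2,0]$,

$$\|\Gamma_\mu\|_F\le v(\mu)/2,\qquad0\le\operatorname{tr}\Gamma_\mu\le v(\mu)/2.\tag{5}$$

The target is the mean spectrum $\bar S:=\mathbb E[S_i]\in\Theta_\infty$, with parameters $(\bar\sigma^2,\bar\mu)$. Indeed, $V_{\bar S}(a)$ is the mean squared value of $\int aX$ in a new run. We measure relative error by

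$$\ell(x,y):=\frac{|x-y|}{x+y},\qquad d_r(S,S'):=\sup_a\ell\big(V_S(a),V_{S'}(a)\big),$$

where the supremum is over contrasts of length $r$. Both satisfy the triangle inequality, because $\ell(x,y)=\tanh(\frac12|\log(x/y)|)$. The two minimax risks of interest are

$$R_m^{\rm Allan}:=\inf_{\hat V}\sup_G\mathbb E\,\ell\big(\hat V,V_{\bar S}(a_r)\big),\qquad R_m^{\rm all}:=\inf_{\hat S}\sup_G\mathbb E\,d_r(\hat S,\bar S).$$

### B. Multi-Signal Estimator

Write $A^\circ:=A-(\operatorname{tr}A/N)I$ for the traceless part of a matrix. Define $\hat S$ through (3), with $\hat\sigma^2$ the point of $[1,D]$ nearest to $\operatorname{tr}\hat\Sigma/N$, and

$$\hat\mu\in\operatorname*{argmin}_{\mu\ge0,\ v(\mu)\le D}\|(\hat\Sigma-\Gamma_\mu)^\circ\|_F .\tag{6}$$

This is a convex problem. The matrices $\Gamma_{\delta_\lambda}/\rho(\lambda)$ are continuous in $\lambda$ and tend to zero as $\lambda\to\infty$, so the feasible matrices form a compact convex set. By Carathéodory's theorem there is a minimizer with finitely many atoms, and we take a measurable choice of one.

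Like the estimator of [4], $\hat S$ averages first and fits afterwards. It differs in using all second moments and in leaving the number of components free. It depends on neither $m$ nor $r$.

### C. Statistical Properties

We first study $\hat S$ within the record.

**Lemma 2:** *Under Assumptions B and C, $\mathbb E\,d_1(\hat S,\bar S)\le CD\,K^{-1/2}\log K$.*

*Proof:* Let $\Delta:=\Gamma_{\hat\mu}^\circ-\Gamma_{\bar\mu}^\circ$ and $W:=\hat\Sigma^\circ-\Gamma_{\bar\mu}^\circ$, which has mean zero. Since (6) is a projection onto a convex set containing $\Gamma_{\bar\mu}^\circ$, we have $\|\Delta\|_F^2\le\langle W,\Delta\rangle$. For traceless symmetric $A$ with $\|A\|_F=1$, (1) and (5) give

$$\mathbb E\langle W,A\rangle^2\le5D^2/K.\tag{7}$$

Consider functions $p$ that vanish on $[0,4^{-j}]$ and are polynomials of degree less than $j$ on each of the $2j$ dyadic intervals $(x,2x]$ covering $(4^{-j},1]$. Let $P_j$ be the orthogonal projection onto the traceless parts of the compressed kernels $p(|s-t|)$. The ranges of the $P_j$ are nested and have dimension at most $2j^2$. Hence (7) gives $\mathbb E\|P_jW\|_F^2\le10j^2D^2/K$.

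The function $\kappa_\mu$ is analytic for $\operatorname{Re}z>0$. If also $|z|\le2$, then $|\kappa_\mu(z)|\le2v(\mu)$, because

$$\frac{|1-e^{-\lambda z}|}{2\lambda}\le\min(1,1/\lambda)\le2\rho(\lambda).$$

By Cauchy's estimates, the Taylor polynomial of degree $j-1$ at $3x/2$ approximates $\kappa_\mu$ on $(x,2x]$ within $3v(\mu)3^{-j}$. The band $|s-t|\le4^{-j}$ contributes at most $v(\mu)2^{-j}$ to the $L^2$ norm of the kernel. Therefore

$$\|\Gamma_\mu^\circ-P_j\Gamma_\mu^\circ\|_F\le4v(\mu)2^{-j}.\tag{8}$$

Writing $\Delta=P_L\Delta+\sum_{j\ge L}(P_{j+1}-P_j)\Delta$, we obtain

$$\|\Delta\|_F^2\le\|P_LW\|_F\|\Delta\|_F+8D\sum_{j\ge L}2^{-j}\|P_{j+1}W\|_F .$$

It follows that $\mathbb E\|\Delta\|_F^2\le CD^2L^2/K$.

Next, $\operatorname{tr}\hat\Sigma/N$ estimates $\bar\sigma^2$ with bias at most $D/(2N)$ and variance at most $CD^2/K$. Thus $\mathbb E|\hat\sigma^2-\bar\sigma^2|\le CDK^{-1/2}$. By (5), we also have $\|\Gamma_{\hat\mu}-\Gamma_{\bar\mu}\|_{\rm op}\le\|\Delta\|_F+D/(2N)$.

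It remains to treat contrasts outside $\mathcal C_n$. Replacing a contrast by its cell averages amounts to replacing $\kappa_\mu(|s-t|)$ by its averages over pairs of cells. For cells whose indices differ by $l$, this changes the kernel by at most the oscillation $o_l$ of $\kappa_\mu$ on $[(l-1)/n,(l+1)/n]\cap[0,1]$. Monotonicity gives $\sum_lo_l\le v(\mu)$, so Schur's test bounds the change in operator norm by $2v(\mu)/n$. Consequently, for every contrast of length one with $\|a\|=1$,

$$|V_{\hat S}(a)-V_{\bar S}(a)|\le|\hat\sigma^2-\bar\sigma^2|+\|\Delta\|_F+CD/n .$$

Both variances are at least one, which proves the lemma. ∎

We now pass from the record to longer horizons. Set

$$\gamma:=\frac2\pi\arcsin\frac1r,\qquad u:=\frac\gamma2\log K,$$

so that

$$\frac{\log K}{\pi r}\le u\le\frac{\log K}{2r}.\tag{9}$$

**Lemma 3:** *For any two spectra of the form (3), any $r\ge1$ and any $\eta\in(0,1)$,*

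$$d_r(S,S')\le\frac4\eta\,d_1(S,S')^{(1-\eta)\gamma}.$$

*Proof:* The case $r=1$ is immediate, so let $r>1$. Fix a contrast $a$ of length $r$ and define

$$F_S(w):=\frac1{2\pi}\int|\hat a(\omega)|^2S(w\omega)\,d\omega,\qquad\operatorname{Re}w>0 .$$

For real $w\ge r$, this is the variance of $\sqrt w\,a(w\,\cdot)$, a contrast that fits within one record. Also $F_S(w)\le F_S(1)$ for real $w\ge1$.

For complex $w$, taking the real part of $e^{-i\arg w}(w^2\omega^2+\lambda^2)$ shows that

$$|w^2\omega^2+\lambda^2|\ge\frac{\operatorname{Re}w}{|w|}\,(|w|^2\omega^2+\lambda^2).$$

Hence $F_S$ is analytic, and

$$|F_S(w)|\le\frac{|w|}{\operatorname{Re}w}\max(1,|w|^{-2})\,F_S(1).$$

Put

$$g(w):=\frac{w}{(1+w)^2}\,\frac{F_S(w)-F_{S'}(w)}{F_S(1)+F_{S'}(1)} .$$

Since $|1+w|\ge\max(1,|w|)$, we have $|g(w)|\le1/\operatorname{Re}w$. On $[r,\infty)$ we have $|g|\le d_1:=d_1(S,S')$.

The function $\zeta\mapsto g(\eta+(r-\eta)\sin\zeta)$ is therefore bounded by $1/\eta$ on the strip $0\le\operatorname{Re}\zeta\le\pi/2$, and by $d_1$ on its right edge. Hadamard's three-lines theorem gives

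$$|g(1)|\le\eta^{-1}d_1^{\,2\zeta_0/\pi},\qquad\zeta_0:=\arcsin\frac{1-\eta}{r-\eta}.$$

Now

$$\tan\zeta_0=\frac{1-\eta}{\sqrt{(r-1)(r+1-2\eta)}}\ge\frac{1-\eta}{\sqrt{r^2-1}},$$

so concavity of the arctangent yields $\zeta_0\ge(1-\eta)\arcsin(1/r)$. Finally, $4|g(1)|=\ell(V_S(a),V_{S'}(a))$ and $d_1\le1$. ∎

For the converse, we need a perturbation that is almost invisible within the record and visible at the horizon.

**Lemma 4:** *For every $r\ge1$, there is a signed measure $\xi$ on $[0,\infty)$ with $\|\xi\|\le1$ whose Laplace transform $f$ satisfies*

$$\sup_{0<s\le1}|f(s)|\le K^{-1/2},\qquad\int_0^rk_r(s)f(s)\,ds\ge c\,r^3(1+u)^{-7}e^{-u}.$$

*Proof:* Let $\beta:=\pi^{-1}\log K$, so that $u=\beta\arcsin(1/r)\ge\beta/r$. Define

$$\Phi(w):=1+\cosh(\beta\zeta)\quad\text{for }w=\cos\zeta,\ |\operatorname{Re}\zeta|<\pi .$$

Since $\cosh$ is even, $\Phi$ is analytic on $\mathbb C\setminus(-\infty,-1]$, with $\Phi'(w)=-\beta\sinh(\beta\zeta)/\sin\zeta$. Put $B:=\Phi(0)\in[\sqrt K/2,\,2\sqrt K]$. The following properties come directly from the definition.

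- If $\operatorname{Re}w\ge0$, then $|\operatorname{Re}\zeta|\le\pi/2$, so $|\Phi(w)|\le B$.
- On the imaginary axis $|\sin\zeta|\ge1$, so $|\Phi'|\le\beta B$.
- On $[1,\infty)$, $\zeta$ is imaginary, so $0\le\Phi\le2$.
- On $[0,1]$, $\Phi$ is decreasing and at least $2$, and $\Phi(1/r)\ge Be^{-u}/4$.

Consider

$$g(x):=\frac{x^2}{(1+x)^3}\,\frac{\Phi(1/(rx))}{B},\qquad\operatorname{Re}x>0 .$$

It extends continuously to the imaginary axis and satisfies $|g(x)|\le1/|1+x|$. For $y\ne0$,

$$\Big|\frac d{dy}g(iy)\Big|\le\frac{2+\beta/r}{1+y^2}.$$

By the Paley-Wiener theorem [18, Thm. 19.2], $g$ is the Laplace transform of a real function $p\in L^2(0,\infty)$ whose Fourier transform is $g(iy)$. The Cauchy-Schwarz inequality and Plancherel's identity give

$$\|p\|_1\le\|(1+t)p\|_2\le C_1(1+u)$$

for an absolute constant $C_1\ge4$.

Let $\xi$ be the image of $p(t)\,dt/\{C_1(1+u)\}$ under $t\mapsto t/r$. Then $\|\xi\|\le1$ and

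$$f(s)=\frac{g(s/r)}{C_1(1+u)}\ge0\qquad(s>0).$$

For $s\le1$ we have $g(s/r)\le2/B\le4K^{-1/2}$, which proves the first claim.

For the second claim, we first show that

$$|\Phi'(w)|\le Cr(1+u)^2\,\Phi(1/r),\qquad w\in[1/r,2/r].\tag{10}$$

If $r\ge4$, then $\sin\zeta\ge1/2$, so $|\Phi'(w)|\le2\beta\,\Phi(1/r)$, and $\beta\le ru$. If $r<4$, then $\beta\le4u$. For $w\le1$, the inequalities $\sinh t\le t\cosh t$ and $\sin\zeta\ge2\zeta/\pi$ give $|\Phi'(w)|\le\frac\pi2\beta^2\Phi(1/r)$. For $w\ge1$, we have $|\Phi'(w)|\le\beta^2$. This proves (10).

Let $\delta:=c_1(1+u)^{-2}$, with $c_1\le1/2$ a sufficiently small absolute constant. By (10), $\Phi(1/s)\ge\Phi(1/r)/2$ for $s\in[r(1-\delta),r]$. On this interval, therefore, $f\ge c(1+u)^{-1}e^{-u}$, and $k_r$ integrates to $(r\delta)^3/6$. Since $k_rf\ge0$ on all of $(0,r]$, the second claim follows. ∎

We can now state the main result.

**Theorem 2:** *Under Assumptions B and C, for every $1\le m\le\infty$, $K\ge3$ and $H\ge T$,*

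$$c\,(1+u)^{-9}e^{-u}\ \le\ R_m^{\rm Allan}\ \le\ R_m^{\rm all}\ \le\ CD^\gamma(1+u)^2e^{-u},$$

*where $u=\pi^{-1}\arcsin(T/H)\log K$. The upper bound is attained by $\hat S$. The lower bound holds for every $n\ge2$, even if the white noise level is known. In particular, for fixed $D$:*

1. *if $H/T$ is fixed, both risks are $K^{-\arcsin(T/H)/\pi+o(1)}$ as $K\to\infty$;*
2. *either risk tends to zero if and only if $H=o(T\log K)$.*

*Proof:* For the upper bound, apply Lemma 3 with $\eta=1/(2+u)$, followed by Jensen's inequality and Lemma 2:

$$\mathbb E\,d_r(\hat S,\bar S)\le4(2+u)\,(CD\log K)^\gamma e^{-(1-\eta)u}.$$

We have $e^{\eta u}\le e$ and, by concavity, $(\log K)^\gamma\le1+\gamma\log K=1+2u$. This gives the upper bound. The middle inequality is immediate.

For the lower bound, fix $\sigma^2=1$ and take $\Psi=[0,\infty)$ with $\Gamma_\lambda:=\Gamma_{\delta_\lambda}$. By (5), this is a model of the kind considered in Sec. II. Let $\xi$ and $f$ be given by Lemma 4. The matrix $\Gamma_\xi$ is the compression of the kernel $-\frac12\int_0^{|s-t|}f$, so $\|\Gamma_\xi\|_F\le K^{-1/2}$ for every $n$.

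Lemma 1 now provides sensor models $G_\pm$, supported on $\Theta_1$, whose data laws are within total variation $1/2$. Let $V_\pm$ be the corresponding values of $V_{\bar S}(a_r)$. By (4),

$$V_+-V_-=\alpha\int_0^rk_rf,\qquad V_++V_-\le2r+\tfrac5{12}\alpha r^3 .$$

Therefore

$$\ell(V_+,V_-)\ge c\,(1+u)^{-7}e^{-u}\,\frac{\alpha r^2}{1+\alpha r^2}.$$

By (9), $\alpha r^2\ge c/u^2$, so the last fraction is at least $c(1+u)^{-2}$. The two-point bound gives the lower bound.

Statement 1 follows at once. Both bounds tend to zero exactly when $u\to\infty$, which by (9) gives statement 2. ∎

**Remark 2:** The upper bound can be attained with $O(\log^2K)$ Gauss-Markov components. By Carathéodory's theorem, $\hat\mu$ can be replaced by a measure with at most $2L^2+1$ atoms, with $v\le D$ and the same value of $P_L\Gamma_\mu^\circ$. By (8), this changes $\Delta$ by at most $8D/K$, so Lemma 2 still holds.

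The last result shows that the logarithmic horizon is caused by the variation between replicates. Its proof is a finite-difference form of Turán's bound for exponential sums [19].

**Proposition 1:** *Under Assumptions B and C, suppose that $m<\infty$ and that $G$ is a point mass at $S$. There is an estimator $\tilde S$ such that*

$$\mathbb E\,\ell\big(V_{\tilde S}(a_r),V_S(a_r)\big)\le C_{m,D}\,r^{4m}K^{-1/2}\log K .$$

*In particular, the Allan variance can be estimated consistently for $H\le TK^b$ whenever $b<1/(8m)$.*

*Proof:* Choose $\tilde S\in\Theta_m$ to minimize $d_1(\cdot,\hat S)$ up to $K^{-1/2}$. Then $d_1(\tilde S,S)\le2d_1(\hat S,S)+K^{-1/2}$. Put $y(x):=V_{\tilde S}(a_x)-V_S(a_x)$ and $y(0):=0$. For $x\le1$, we have $|y(x)|\le CD\,d_1(\tilde S,S)$.

By (4), an atom $q\delta_\lambda$ contributes to $V_S(a_x)$ the amount

$$q\lambda^{-3}\big(\lambda x-3+4e^{-\lambda x/2}-e^{-\lambda x}\big),$$

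or $qx^3/12$ if $\lambda=0$. Let $J:=4m+2$ and $M:=\lceil Jr\rceil$. The sequence $y_j:=y(jr/M)$ then satisfies a linear recurrence of order $J$ whose characteristic roots $z_0,\dots,z_{J-1}$ lie in $[0,1]$.

Modulo the characteristic polynomial, Newton's interpolation formula gives

$$z^M\equiv\sum_{i<J}\nu_i\prod_{l<i}(z-z_l),\qquad0\le\nu_i\le\binom Mi,$$

since the $\nu_i$ are divided differences of $z^M$ on $[0,1]$. Substituting the shift operator for $z$, we obtain

$$|y(r)|=|y_M|\le\sum_{i<J}\binom Mi2^i\max_{j<J}|y_j|\le C_{m,D}\,r^{4m+1}d_1(\tilde S,S),$$

because $jr/M\le1$ for $j<J$. Dividing by $V_S(a_r)\ge r$ and applying Lemma 2 completes the proof. ∎

### D. Discussion

With identical replicates, finitely many components impose a recurrence on the Allan variance, and this recurrence permits extrapolation at a polynomial cost. With an unspecified $G$, the mean spectrum obeys no such constraint. Theorem 2 shows that examining the replicates individually cannot recover the lost advantage: one random Gauss-Markov process gives the same exponent and the same horizon as infinitely many.

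The lower bound uses amplitudes that can be close to zero and correlation times that are unrestricted. Prior knowledge that excludes such sensors, or a parametric form for $G$, may permit a longer horizon. The upper bound uses all sample covariances, and we do not claim it for the dyadic wavelet variances alone. The powers of $1+u$ have not been optimized.

## IV. Impact on Navigation

Consider a linearized navigation problem of duration $H$ and a family of linear estimators of one state. Suppose that each estimator has error $\int aX+e$. Here $a$ is zero or a contrast of length $r$, and $e$ is centred, independent of the sensor and of known variance. This describes estimators that are insensitive to the constant bias, including the Kalman filter with a diffuse prior on that bias. The trajectory and the pattern of aiding measurements are otherwise arbitrary.

Let $Q$ be the mean squared error of such an estimator in a new run drawn from $G$, and let $\hat Q$ be the variance computed from $\hat S$.

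**Corollary 1:** *Under Assumptions B and C, let $\delta:=d_r(\hat S,\bar S)$, so that $\mathbb E[\delta]\le CD^\gamma(1+u)^2e^{-u}$. Simultaneously for all such problems and estimators,*

$$|\hat Q-Q|\le\delta(\hat Q+Q).$$

*If $\delta<1$, an estimator that minimizes $\hat Q$ has mean squared error at most $\{(1+\delta)/(1-\delta)\}^2$ times the smallest in its family.*

*Proof:* The first claim follows from the definition of $d_r$, since adding $\operatorname{Var}(e)$ to both variances can only decrease $\ell$. Hence $\hat Q/Q$ and $Q/\hat Q$ are both at most $(1+\delta)/(1-\delta)$. Applying these bounds to the minimizer and to any competitor gives the second claim. ∎

The lower bound also has a direct navigation meaning. Suppose that a gyroscope bias is estimated by averaging at rest for a time $H/2$, and that the vehicle then coasts for a time $H/2$. The heading error is $\int a_rX$, up to sign. By Theorem 2, no calibration method can report its mean squared value consistently over all $G$ unless $H=o(T\log K)$.

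For fixed $H/T$, the number of replicates needed for a small relative error $\varepsilon$ is $\varepsilon^{-\pi/\arcsin(T/H)+o(1)}$. The exponent is $2$ when the records are as long as the mission, $6$ when they are half as long, and about $31$ when they are a tenth as long. These statements concern mean squared errors. Coverage probabilities depend on further features of $G$.

## V. Conclusions

For Gaussian composite models with free bounded amplitudes and an unspecified internal sensor model, averaging second moments estimates linear functionals at the minimax rate up to a factor $\log^2K$. For white noise plus Gauss-Markov errors under Assumptions B and C, $K$ records of length $T$ determine the variances of all contrasts of duration $o(T\log K)$, and cannot determine even the Allan variance at longer horizons. Replication therefore averages out parameter variation at the scales that were recorded, but extends the range of those scales only logarithmically.

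## References

[1] D. W. Allan, "Statistics of atomic frequency standards," *Proc. IEEE*, vol. 54, 1966.

[2] S. Guerrier, J. Skaloud, Y. Stebler and M.-P. Victoria-Feser, "Wavelet-variance-based estimation for composite stochastic processes," *J. Amer. Statist. Assoc.*, vol. 108, 2013.

[3] A. Radi et al., "A multisignal wavelet variance-based framework for inertial sensor stochastic error modeling," *IEEE Trans. Instrum. Meas.*, vol. 68, 2019.

[4] G. Bakalli, D. A. Cucci, A. Radi, N. El-Sheimy, R. Molinari, O. Scaillet and S. Guerrier, "Multi-signal approaches for repeated sampling schemes in inertial sensor calibration," arXiv:2105.06217, 2021.

[5] S. Langel, O. García Crespillo and M. Joerger, "Overbounding the effect of uncertain Gauss-Markov noise in Kalman filtering," *NAVIGATION*, vol. 68, 2021.

[6] K. A. Lethander and C. N. Taylor, "Conservative estimation of inertial sensor errors using Allan variance data," *NAVIGATION*, vol. 70, 2023.

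[7] P. M. Robinson, "Statistical inference for a random coefficient autoregressive model," *Scand. J. Statist.*, vol. 5, 1978.

[8] C. W. J. Granger, "Long memory relationships and the aggregation of dynamic models," *J. Econometrics*, vol. 14, 1980.

[9] R. Leipus, A. Philippe, V. Pilipauskaitė and D. Surgailis, "Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data," arXiv:1509.07747, 2015.

[10] M. H. Pesaran and L. Yang, "Heterogeneous autoregressions in short T panel data models," arXiv:2306.05299, 2023.

[11] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[12] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[13] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

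[14] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[19] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.
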